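# Learning Selective Recalibrators with the Fewest Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-hoc recalibration usually has little labeled data to work with. Scaling methods need few labels but may not fit, while histogram binning always fits but pays for every bin. Selective recalibration tries to avoid this choice by rejecting the inputs that a simple recalibrator cannot fit. We determine how many labels this takes. Suppose that each of $2^d$ selector–recalibrator pairs rejects at most an $\alpha$ fraction of inputs, and that one of them is calibrated. Then reaching selective calibration error $\varepsilon\ll\alpha$ on $m\ge d$ bins takes

$$\Theta\left(\frac{d+\sqrt{\alpha dm}}{\varepsilon^2}\right)$$

labels. The upper bound holds for every distribution, and the lower bound holds for learners with arbitrary outputs. When no pair is calibrated, we find the minimax error up to a logarithmic factor in one term. For unbinned calibration error, the optimal dependence on $\varepsilon$ is $\varepsilon^{-5/2}$ if confidences may be rounded by $\varepsilon$. Without rounding, no finite sample suffices. Finally, if the rejected inputs are overconfident, temperature scaling with selection recovers the parametric rate with no binning or rounding.

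## 1 Introduction

A confidence estimate is useful for decisions only if it matches the frequency with which the prediction is correct. Pre-trained models often lack this property, so their outputs are recalibrated on a small validation set. Platt scaling (Platt, 1999) and temperature scaling (Guo et al., 2017) need few labels because they have few parameters, and for the same reason they can fail to fit. Histogram binning (Zadrozny & Elkan, 2001) fits any reliability curve, but needs about $m/\varepsilon^2$ labels for error $\varepsilon$ on $m$ bins.

Zollo et al. (2024) proposed *selective recalibration* as a way out. A selector is trained together with a simple recalibrator, and it rejects the inputs that the recalibrator cannot handle. Their analysis shows that, in a perturbed Gaussian mixture, there *exists* a selector and a temperature with zero calibration error. The reason to use a simple recalibrator, however, is that labels are scarce, and the selector must be learned from the same labels. If finding the region where scaling works were as costly as histogram binning, selection would save nothing.

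We show that the cost lies between the two, and we give its exact order. In the table below, $2^d$ is the number of candidate models and $\alpha$ is the rejection rate.

| Setting | Labels for error $\varepsilon$ | With $m=1/\varepsilon$ and $d,\alpha$ fixed |
|---|---|---|
| A candidate fits all of the data | $d/\varepsilon^2$ | $\varepsilon^{-2}$ |
| **A candidate fits after rejection** | $(d+\sqrt{\alpha dm})/\varepsilon^2$ | $\varepsilon^{-5/2}$ |
| Histogram binning | $m/\varepsilon^2$ | $\varepsilon^{-3}$ |

Our contributions are as follows.

- We give an algorithm that attains the middle rate for every distribution and adapts to unknown misspecification (Theorem 1).
- We prove a matching lower bound, even for learners that use any recalibrator and reject up to half of the data. We also show that no recalibrator attains this rate without rejecting (Theorem 2).
- We determine the label complexity of the unbinned objective, with and without rounding (Theorem 3).
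- We show that overconfident outliers can be handled at the parametric rate (Theorem 4).

## 2 Related Work

Selective prediction has mostly been studied as a way to improve accuracy (El-Yaniv & Wiener, 2010). Fisch et al. (2022) used it to improve calibration, proving faithfulness of a kernel objective and a coverage guarantee. Zollo et al. (2024) added the recalibrator and compared joint with sequential optimization at the population level. Neither paper bounds the calibration error of a learned system, and we know of no earlier minimax analysis of this problem.

More is known without selection. Kumar et al. (2019) compete with the best member of a regular parametric family using $\tilde O(\varepsilon^{-2}+m)$ examples. Gupta et al. (2020) rule out distribution-free calibration by one-to-one recalibrators. Our impossibility result differs in that a perfect solution is promised to lie in a known class of size two. Lee et al. (2023) give optimal tests of calibration. Rates of order $\varepsilon^{-3}$ were recently shown to be optimal for multicalibration (Collina et al., 2026) and online recalibration (Hu et al., 2026).

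Existing tools give two bounds for our problem. Uniform convergence needs $(d+m)/\varepsilon^2$ labels. For discrete scores, screening each candidate with an optimal high-confidence test (Diakonikolas et al., 2018) needs $(d+\sqrt{dm})/\varepsilon^2$. Neither bound improves as the rejection rate falls.

Our proofs build on several ideas from distribution learning and testing. The selection rule is a minimum distance estimate (Yatracos, 1985; Mahalanabis & Štefankovič, 2008). Splitting heavy bins is due to Diakonikolas & Kane (2016). Learning a weak witness from signs of count differences is due to Gerber et al. (2023), and our Lemma 1 is a variant of their Proposition 4. They use it for likelihood-free testing (Gerber & Polyanskiy, 2022), whose trade-off between two sample sizes is the closest analogue of our rate. The lower bounds combine Assouad's method, random-sign mixtures (Paninski, 2008) and moment matching (Cai & Low, 2011). A square-root price for misspecification, with logarithmic gaps, also arises in tolerant testing (Canonne et al., 2022; Kania et al., 2025).

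## 3 Background

Let $X\sim\mu$ be an input and $S=f(X)$ the output of a pre-trained model. Let $Y\in\{0,1\}$ be the binary label or, in a multi-class task, the correctness of the top prediction. Write $\eta(x)=\mathbb E[Y\mid X=x]$. The letters $c,C$ denote positive universal constants that may change from line to line.

### 3.1 Selective Calibration Error

A *pair* $p=(g,h)$ consists of a selector $g(X)\in\{0,1\}$ and a recalibrator $h(S)\in[0,1]$. Its *coverage* is $\mathbb Eg$. We use the $\ell_1$ error, as in the analysis of Zollo et al.:

$$\text{SR-ECE}(p)=\frac{\mathbb E\big|\mathbb E[g(Y-h)\mid h]\big|}{\mathbb Eg},\qquad \mathrm{Err}(p)=\frac{\mathbb E\big|\mathbb E[g(Y-h)\mid S]\big|}{\mathbb Eg}.$$

The two agree when $h$ is one-to-one, as for non-constant Platt scaling and binary temperature scaling. In general $\text{SR-ECE}\le\mathrm{Err}$. Unlike SR-ECE, $\mathrm{Err}$ cannot be made trivially small by predicting the base rate everywhere.

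Each pair also carries a partition $B^p_1,\dots,B^p_m$ of the range of $S$, such as equal-mass bins of its accepted confidences. Its binned error is

$$\mathrm{Err}_m(p)=\frac1{\mathbb Eg}\sum_{j=1}^m\big|\mathbb E[g(Y-h)\mathbf 1\{S\in B_j^p\}]\big|\le \mathrm{Err}(p).$$

If $S$ takes $m$ values, we use one bin per value, so that $\mathrm{Err}_m=\mathrm{Err}$.

### 3.2 The Learning Problem

The learner receives $n$ i.i.d. labeled examples and a class $\mathcal P$ of at most $2^d$ pairs, where $d$ is an integer with $1\le d\le m$. Every pair has coverage at least $1-\alpha$, where $0<\alpha\le1/2$. We count labels and treat $\mu$ as known. Appendix A.5 replaces this knowledge by unlabeled data and covers infinite classes.

Our rates involve four quantities:

$$\tau=\min_{p\in\mathcal P}\mathrm{Err}(p),\qquad t=\sqrt{\frac dn},\qquad v=\sqrt{\frac{\alpha m}{n}},\qquad \bar v=\min\{\alpha,v\}.$$

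Here $\tau$ is the misspecification and $t$ is the parametric rate. The quantity $v$ is the error incurred by histogram binning on a region of mass $\alpha$.

## 4 Selection by Pairwise Audits

### 4.1 Why a New Rule Is Needed

Zollo et al. train by minimizing cross entropy on the accepted examples. This can fail even with unlimited data. Let $h_T(S)=1/(1+e^{-S/T})$, and let $(S,\eta)$ equal $(0,\frac12)$, $(1,1)$ and $(2,\frac12)$ with probabilities $1-\alpha$, $\alpha/2$ and $\alpha/2$. Rejecting $\{S>0\}$ gives zero error and loss $\log2$. Rejecting mass $\alpha$ from $\{S=0\}$ gives a smaller loss for large $T$. Yet its error is at least $\frac\alpha2[1-h_T(1)+h_T(2)-\frac12]\ge\alpha/4$ for every $T$.

We instead let each pair audit the others. The *difference* between the residuals of two pairs involves labels only where their selectors disagree. That region has mass at most $2\alpha$, so the difference is easier to estimate than either residual.

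Put $n_0=n/4$ and take two disjoint samples whose sizes are independent $\mathrm{Poi}(n_0)$ variables. If this needs more than $n$ examples, return any pair. Otherwise carry out Sections 4.2 and 4.3 for all $p=(g,h)$ and $q=(g',h')$ in $\mathcal P$.

### 4.2 Cells

Attach an independent uniform mark to every example, and let $D=\{g\ne g'\}$. Using the marks, cut each bin $B_j^p$ of positive mass into

$$\Big\lceil m\,\mathbb P(B_j^p)+\frac{m}{2\alpha}\,\mathbb P(B_j^p\cap D)\Big\rceil$$

equal *cells*. There are at most $3m$ cells, and each cell $I$ satisfies

$$\mathbb P(I)\le 1/m,\qquad \mathbb P(I\cap D)\le a:=2\alpha/m.$$

Let $r_I(p)=\mathbb E[g(Y-h)\mathbf 1_I]$. Cutting bins in this way does not change $\|r(p)\|_1$ or $\|r(q)\|_1$. We have

$$\Delta_I:=r_I(p)-r_I(q)=\mathbb E[(g-g')Y\mathbf 1_I]-\kappa_I,\qquad \kappa_I=\mathbb E[(gh-g'h')\mathbf 1_I].$$

The number $\kappa_I$ is known, and the other term has absolute value at most $a$. Call $I$ *settled* if $|\kappa_I|>a$ and *open* otherwise.

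### 4.3 Witnesses

On a settled cell, set $w_I=-\operatorname{sgn}\kappa_I$, which equals $\operatorname{sgn}\Delta_I$.

Call the sample *large* if $\max\{t,\sqrt{tv}\}\le\alpha$. If it is not large, set $w_I=0$ on open cells. If it is large, let $\lambda=n_0a$ and $\rho=\min\{1,\lambda\}$. For each open cell, draw independent $Z_I^\pm\sim\mathrm{Poi}(n_0(2a\mp\kappa_I/2))$ and set

$$W_I=Z_I^+-Z_I^-+\sum_{i\in\text{first sample}\,\cap\, I}(g-g')(X_i)\,Y_i,\qquad w_I=\frac{\operatorname{sgn}W_I}{\rho},$$

with $\operatorname{sgn}0=0$. Then $W_I$ is a difference of two independent Poisson variables with means in $[\lambda,4\lambda]$, and $\mathbb EW_I=n_0\Delta_I$. The $W_I$ are independent across cells.

### 4.4 Selection

Let $I(i)$ be the cell of example $i$. Evaluate each witness on the second sample,

$$Q(p,q)=\frac1{n_0}\sum_{i\in\text{second sample}}w_{I(i)}\,g(X_i)\,(Y_i-h(S_i)),$$

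and return $\hat p\in\arg\min_{p}\max_{q}Q(p,q)$. The algorithm does not use $\tau$.

## 5 Theoretical Analysis

All proofs are in Appendix A.

### 5.1 The Minimax Rate

**Theorem 1.** *For every distribution and every class $\mathcal P$ as above,*

$$\mathbb E\,\mathrm{Err}_m(\hat p)\le C\Phi,\qquad \Phi:=\tau+t+\min\{\alpha,\sqrt{tv}\}+\sqrt{\tau\bar v}.$$

For the converse we allow *unrestricted* learners. These may output any functions $\hat g,\hat h$ of $X$ with values in $[0,1]$, subject only to $\mathbb E\hat g\ge1/2$. Their errors are defined by the same formulas.

**Theorem 2.** *Fix $n,m,\alpha$, an integer $1\le d\le\min\{m,n\}$ and a number $0\le\tau\le\min\{1,\sqrt{m/n}\}$.*

*(a) There are a known $\mu$, a score with $m$ values and a class $\mathcal P$ with the following property. For every unrestricted learner, some $\eta$ satisfies $\min_{p\in\mathcal P}\mathrm{Err}(p)\le\tau$ and*

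$$\mathbb E\,\mathrm{Err}(\hat g,\hat h)\ge c\left(\tau+t+\min\{\alpha,\sqrt{tv}\}+\frac{\sqrt{\tau\bar v}}{\log(2m)}\right).$$

*(b) Every learner that never rejects has $\mathbb E\,\mathrm{Err}\ge c\bar v$ on some instance with $m$ score values in which $\mathcal P$ contains a pair of zero error.*

The bounds in Theorems 1 and 2(a) match up to constants whenever $\tau\le t$, because

$$\sqrt{t\bar v}\le t+\min\{\alpha,\sqrt{tv}\}.\tag{1}$$

In particular, for $\tau=0$ and $\varepsilon\le c\alpha$, the label complexity is $\Theta((d+\sqrt{\alpha dm})/\varepsilon^2)$.

**Intuition and interpretation.** Without rejection, the reliability curve of the outliers has to be estimated, which costs $v$. With rejection, the outliers only have to be located. If two pairs differ by $\varepsilon<v$, a learned witness exposes about $\varepsilon^2/v$ of that difference, and the second sample detects this once it exceeds $t$. Selection therefore replaces $v$ by the geometric mean $\sqrt{tv}$.

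The theorems also show where the advantage ends. Once $d$ reaches $m$, or $\tau$ reaches $\sqrt{m/n}$, the lower bound equals the rate of histogram binning. In the worst case, selection helps only when the class is simpler than the histogram and contains a nearly calibrated pair.

### 5.2 Unbinned Calibration Error

We now turn to SR-ECE itself, with no restriction on the score distribution.

**Theorem 3.** *Suppose that $\tau=0$.*

*(a) For every $n$, there is a class with two selectors and the identity recalibrator on which every learner that outputs a one-to-one recalibrator has worst-case expected SR-ECE at least $c\alpha$.*

*(b) Let $\varepsilon\le c\alpha$ and $d\le c/\varepsilon$. Let the learner output any selector of coverage at least $1-\alpha$, and any confidence function uniformly within $\varepsilon$ of a recalibrator in $\mathcal P$. The worst-case number of labels needed for expected SR-ECE at most $\varepsilon$ is*

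$$\Theta\left(\frac d{\varepsilon^2}+\frac{\sqrt{\alpha d}}{\varepsilon^{5/2}}\right).$$

**Intuition and interpretation.** Outliers can hide by being overconfident and underconfident at nearby scores. Part (a) shows that no sample size is enough to find them. The resulting error has the order of $\alpha$, which the right recalibrator would achieve without rejecting anything. Rounding by $\varepsilon$ cancels oscillations below that scale and leaves $m\approx1/\varepsilon$ bins. Some closeness requirement is needed in (b), since otherwise the learner could predict a constant.

### 5.3 Overconfident Outliers

In the Gaussian example of Zollo et al., the outliers err in only one direction. As a function of the logit, accuracy equals a temperature-scaled confidence on the inliers and falls below it on the outliers. This property alone is enough for a parametric rate.

Let $h_T$ be the top-label confidence at temperature $T\in[T_{\min},T_{\max}]\subset(0,\infty)$, for any number of classes. Let $\mathcal G$ be a class of selectors with VC dimension $V\ge1$ and coverage at least $\beta>0$. Put $\varepsilon_n=C\sqrt{(V+\log(1/\delta))/n}$.

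**Theorem 4.** *Suppose that for some $g^*\in\mathcal G$ and some $T^*$, we have $\eta\le h_{T^*}$ almost surely, with equality where $g^*=1$. Among all $(g,T)$ satisfying*

$$\frac1n\sum_{i=1}^n g(X_i)\,(h_T(S_i)-Y_i)\le\varepsilon_n,$$

*let $(\hat g,\hat T)$ have the smallest temperature. With probability at least $1-\delta$,*

$$\text{SR-ECE}(\hat g,h_{\hat T})\le\mathbb E\big[\,|h_{\hat T}-\eta|\ \big|\ \hat g=1\big]\le 2\varepsilon_n/\beta.$$

**Intuition and interpretation.** The rule picks the most confident model that is not overconfident on average over some selected region. All of its errors then have the same sign, so they cannot cancel. A small average error thus forces a small absolute error.

## 6 Conclusion

We have shown that learning where a simple recalibrator works costs the geometric mean of a parametric error and a histogram error, and that this is optimal. Several questions remain. A factor $\log(2m)$ separates our bounds in the misspecification term. Our algorithm compares all pairs, so it is not efficient for large classes. Finally, a neural selector evaluated on a few bins has $d>m$, so its empirical gains over binning must come from structure that a worst-case analysis does not capture.

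### Broader Impact Statement

These guarantees concern the accepted population as a whole. They do not ensure that rejections are spread fairly across groups.

## Appendix A: Additional Details and Proofs

### A.1 Proof of Theorem 1

We first show that the sign of $W_I$ leans the right way, however weak the signal.

**Lemma 1.** *Let $W$ be the difference of independent Poisson variables with means $\lambda^+,\lambda^-\in[\lambda,4\lambda]$. Let $\rho=\min\{1,\lambda\}$ and $y=\mathbb EW/(32\min\{\lambda,\sqrt\lambda\})$. Then $\mathbb P(W\ne0)\le8\rho$ and*

$$\mathbb E\,e^{-y\operatorname{sgn}W}\le\exp\big(-\rho\min\{|y|,y^2\}/9\big).$$

*Proof.* The first claim holds because the two means sum to at most $8\lambda$. For the second, assume by symmetry that $y\ge0$.

**Case 1: $y\le1$.** Let $W_0$ be the difference of two independent Poisson variables with mean $\lambda_0=\sqrt{\lambda^+\lambda^-}$. Then $\mathbb P(W=k)$ is proportional to $e^{\varphi k}\mathbb P(W_0=k)$, where

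$$\varphi=\tfrac12\log(\lambda^+/\lambda^-)\ge\mathbb EW/(8\lambda).$$

We have $\mathbb EW_0^2=2\lambda_0$ and $\mathbb EW_0^4=2\lambda_0+12\lambda_0^2$. For $\lambda\ge1$, Hölder's inequality gives $\mathbb E|W_0|\ge(\mathbb EW_0^2)^{3/2}/(\mathbb EW_0^4)^{1/2}\ge\sqrt\lambda/2$. Hence $\mathbb E[W_0\mid W_0>0]\ge\max\{1,\sqrt\lambda\}/2$ for all $\lambda$. By the symmetry of $W_0$ and Jensen's inequality,

$$\frac{\mathbb P(W>0)}{\mathbb P(W<0)}\ge\mathbb E[e^{\varphi W_0}\mid W_0>0]\ge e^{2y}.$$

It follows that $\mathbb E[e^{-y\operatorname{sgn}W}\mid W\ne0]\le1/\cosh y\le1-y^2/3$. Also $\mathbb P(W\ne0)\ge\mathbb P(W\text{ odd})\ge(1-e^{-4\lambda})/2\ge\rho/3$. The unconditional expectation is therefore at most $1-\rho y^2/9$.

**Case 2: $y>1$.** Since $\mathbb EW\le3\lambda$, we must have $\lambda>1$. Chernoff's bound gives

$$\mathbb P(W\le0)\le\exp\big(-(\sqrt{\lambda^+}-\sqrt{\lambda^-})^2\big)\le e^{-64y^2}.$$

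The expectation is at most $e^{-y}+e^{y-64y^2}\le2e^{-y}\le e^{-y/9}$. ∎

We now prove the theorem. We may assume $t\le1$, since errors are at most one. The Poisson sizes sum to more than $n$ with probability at most $e^{-n/6}\le Ct$, so we may analyze the algorithm as if it never ran out of data.

Fix $p^*$ with $\mathrm{Err}(p^*)=\tau$. Then $\|r(p^*)\|_1\le\tau$ for every system of cells. Fix $z\ge1$, and suppose first that the sample is large. Define

$$\nu=\frac{32\min\{\lambda,\sqrt\lambda\}}{n_0},\qquad \zeta=\frac t{\sqrt\rho}.$$

Note that $\lambda=\alpha^2/(2v^2)$. If $\lambda\ge1$, then $\zeta=t$ and $\nu/\rho=32\sqrt{8\alpha/(mn)}$. If $\lambda<1$, then $\zeta=\sqrt2\,tv/\alpha$ and $\nu/\rho=128/n$. Using $d\le m$ and $\sqrt{tv}\le\alpha$, both cases give

$$m\nu\le C\bar v,\quad \frac{d\nu}\rho\le Ct,\quad \bar v\zeta\le\sqrt2\,tv,\quad t\le\zeta\le t+\sqrt{2tv}\le C.\tag{2}$$

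In Parts I to III, fix $(p,q)$ with $p=p^*$ or $q=p^*$.

**Part I: the witness exposes the difference.** Let $\Psi=\sum_{I\text{ open}}\min\{|\Delta_I|,\Delta_I^2/\nu\}$. Apply Lemma 1 to each open cell, where $y=\Delta_I/\nu$. By independence and Markov's inequality, with probability at least $1-e^{-zd}$,

$$\sum_{I\text{ open}}w_I\Delta_I\ge\frac\Psi9-\frac{zd\nu}\rho\ge\frac\Psi9-Czt.\tag{3}$$

**Part II: the witness is small on average.** For any fixed weights $b_I\in[0,1/m]$, with probability at least $1-e^{-zd}$,

$$\sum_Ib_I|w_I|\le16\sum_Ib_I+2zt.\tag{4}$$

This is immediate if $\lambda\ge1$, since then $|w_I|\le1$. If $\lambda<1$, each open cell satisfies $\mathbb E\exp(mb_I\mathbf 1\{W_I\ne0\})\le\exp(16\rho mb_I)$. Markov's inequality then gives (4) with additive term $zd/(m\rho)=2zt^2/\alpha\le2zt$.

Taking $b_I=|r_I(p^*)|$ and then $b_I=\mathbb P(I)$ yields

$$\sum_I|w_Ir_I(p^*)|\le16\tau+2zt,\qquad\sum_I\mathbb P(I)w_I^2\le18z/\rho.\tag{5}$$

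**Part III: the audit is accurate.** Given $w$, the statistic $n_0Q(p,q)$ is a compound Poisson sum. Its terms are bounded by $1/\rho$ and, under (5), have second moment at most $18z/\rho$. By Bernstein's inequality, with probability at least $1-2e^{-zd}$,

$$|Q(p,q)-\langle w,r(p)\rangle|\le Cz(\zeta+\zeta^2)\le Cz\zeta.\tag{6}$$

**Part IV: combining the bounds.** All of these events hold for all $(p,q)$ involving $p^*$, except with probability $10\cdot2^de^{-zd}\le20e^{-z}$. By (5), (6) and the choice of $\hat p$,

$$Q(\hat p,p^*)\le\max_qQ(p^*,q)\le C(\tau+z\zeta).$$

On the cells of $(\hat p,p^*)$ we have $r(\hat p)=\Delta+r(p^*)$. So (3), (5) and (6) give

$$Q(\hat p,p^*)\ge\sum_{I\text{ settled}}|\Delta_I|+\frac\Psi9-C(\tau+z\zeta).$$

Therefore $\sum_{\text{settled}}|\Delta_I|+\Psi\le Cz(\tau+\zeta)$. Split the open cells according to whether $|\Delta_I|>\nu$. Cauchy–Schwarz gives $\sum_{\text{open}}|\Delta_I|\le\Psi+\sqrt{3m\nu\Psi}$. By (2),

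$$\|r(\hat p)\|_1\le Cz\Big(\tau+\zeta+\sqrt{\bar v(\tau+\zeta)}\Big)\le Cz\Phi.$$

If the sample is not large, then $|w_I|\le1$, so (5) and (6) hold with $\rho=1$ and $\zeta=t$. The same comparison gives $\sum_{\text{settled}}|\Delta_I|\le Cz(\tau+t)$. The open cells contribute at most $3m\cdot2a=12\alpha$. In this case $\alpha\le t+\min\{\alpha,\sqrt{tv}\}$, so again $\|r(\hat p)\|_1\le Cz\Phi$.

Dividing by the coverage and integrating over $z$ completes the proof. ∎

### A.2 Proof of Theorem 2

#### A.2.1 Data Generation Model

Inputs are $(j,k)\in[m]\times\{0,1,2\}$, with score $s_j=\frac14+\frac j{2m}$ and masses

$$\mu(j,1)=\mu(j,2)=b:=\frac\alpha{4m},\qquad\mu(j,0)=b_0:=\frac{1-\alpha/2}m.$$

Put $\gamma=b/b_0\in[\alpha/4,\alpha/3]$. Split $[m]$ into $\ell$ blocks of size at most $2m/\ell$. Give the blocks independent uniform signs, and let $u(j)$ be the sign of the block containing $j$. Independently draw i.i.d. pairs $(A_j,B_j)\in[-1,1]^2$, and set

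$$\eta(j,k)=s_j+\delta_{jk}/4,\qquad(\delta_{j0},\delta_{j1},\delta_{j2})=(-u(j)B_j,\ A_j,\ -A_j).$$

In place of $Y$, we show the learner a sign $\xi\in\{\pm1\}$ with mean $\delta_{jk}$. This can only help, since the learner can draw $Y\sim\mathrm{Bernoulli}(s_j+\xi/4)$.

We compute distances for a sample of size $\mathrm{Poi}(n)$. Total variation is nondecreasing in the sample size and $\mathbb P(\mathrm{Poi}(n)\ge n)\ge1/2$. So total variation for $n$ examples is at most twice its Poisson counterpart.

Write $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$. This is subadditive over products, and total variation is at most $H$. For Poisson laws, $H^2$ is at most the squared difference of the square roots of the means. Hence negating one $\delta_{jk}$ changes the law of the data by

$$H^2\le2n\,\mu(j,k)\,\delta_{jk}^2.\tag{7}$$

Let $H_1^2$ be the squared distance between the laws of the data at a single score given $u(j)=1$ and given $u(j)=-1$, with $(A_j,B_j)$ averaged out.

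**Lemma 2.** *Suppose that $\mathbb P(|B_j|=\sigma)\ge7/8$, $n\sigma^2/m\le2^{-10}$ and $(m/\ell)H_1^2\le2^{-10}$. Then, on average over this model, every unrestricted learner satisfies $\mathbb E\min\{\mathrm{Err},\sigma/2\}\ge\sigma/64$.*

*Proof.* Fix $j$ and condition on $(A_j,B_j)$ with $|B_j|=\sigma$. The two values of $u(j)$ give data laws with

$$H^2\le(2m/\ell)H_1^2+2n\sigma^2/m\le2^{-8}.$$

The corresponding laws $P_\pm$ of the learner's output are thus within total variation $1/8$.

The learner's residual at score $s_j$ is

$$r_j:=\mathbb E[\hat g(Y-\hat h)\mathbf 1\{S=s_j\}]=R-u(j)\,b_0B_j\,\hat g(j,0)/4,$$

where $R$ depends only on $A_j$ and the output. Let $\sigma_0=b_0\sigma/4$. For a fixed output, the triangle inequality shows that the average of $\min\{|r_j|,2\sigma_0\}$ over the two signs is at least $\sigma_0\hat g(j,0)$. Integrate this against $\min\{P_+,P_-\}$, and then remove the conditioning. This gives

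$$\mathbb E\min\{|r_j|,2\sigma_0\}\ge\sigma_0\big(\mathbb E\hat g(j,0)-\tfrac18-\tfrac18\big).$$

Coverage at least $1/2$ forces $\sum_j\hat g(j,0)\ge m/3$. The sum over $j$ is therefore at least $m\sigma_0/12\ge\sigma/64$. Finally, $\sum_j\min\{|r_j|,2\sigma_0\}\le\min\{\mathrm{Err},\sigma/2\}$. ∎

It suffices to obtain each of the four terms in part (a) separately, and then use the instance for the largest.

#### A.2.2 The Terms $t$ and $\tau$

Let $A_j=0$ and $B_j=\sigma\le1$. By (7), Lemma 2 applies whenever $\sigma\le\sqrt{\ell/n}/46$.

For the term $t$, take $\ell=d$ and $\sigma=t/46$. Let $\mathcal P$ consist of the selector $g\equiv1$ with the $2^d$ recalibrators $h_u(s_j)=s_j-mb_0u(j)\sigma/4$. The true $u$ gives zero error.

For the term $\tau$, take $\ell=m$ and $\sigma=\tau/46$. The single pair $(1,\mathrm{id})$ has error at most $\tau$.

#### A.2.3 A Moment Bound

For the remaining terms take $\ell=d$ and $\mathcal P=\{(g_u,\mathrm{id})\}_u$. The selector $g_u$ rejects $(j,2)$ if $u(j)=1$ and rejects $(j,1)$ otherwise, so its coverage is $1-\alpha/4$.

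Let $B_j=\gamma\chi_jA_j$, where the pairs $(A_j,\chi_j)$ are i.i.d., $\chi_j\in\{\pm1\}$ and $\mathbb P(A_j=0)\ge1/16$. For the true $u$, the residual at $s_j$ is $b\,u(j)A_j(1-\chi_j)/4$. Hence

$$\mathrm{Err}(g_u,\mathrm{id})\le b\sum_j|A_j|\,\mathbf 1\{\chi_j=-1\}.\tag{8}$$

Put $\Lambda=nb=\alpha^2/(4v^2)$ and $M_k=\mathbb E[\chi A^k]$. We claim that

$$H_1^2\le2\alpha\sum_{k\ge1}\frac{(3\Lambda)^kM_k^2}{(k-1)!}.\tag{9}$$

At a single score, the likelihood ratio against fair signs is $L_\delta=\prod_i(1+\delta_{k_i}\xi_i)$, where $k_i$ is the second coordinate of example $i$. Under fair signs,

$$\mathbb E_0[L_\delta L_{\delta'}]=\exp\Big(n\sum_k\mu(j,k)\delta_k\delta_k'\Big).$$

Let $L_\pm$ be the average of $L_\delta$ given $u(j)=\pm1$, and let $(A',\chi')$ be an independent copy of $(A,\chi)$. Then

$$\begin{aligned}\mathbb E_0(L_+-L_-)^2&=2\,\mathbb E\big[e^{\Lambda AA'(2+\gamma\chi\chi')}-e^{\Lambda AA'(2-\gamma\chi\chi')}\big]\\&=2\sum_{k\ge1}\frac{\Lambda^k\big((2+\gamma)^k-(2-\gamma)^k\big)}{k!}M_k^2.\end{aligned}$$

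The atom at zero gives $L_\pm\ge1/16$, so $H_1^2\le4\,\mathbb E_0(L_+-L_-)^2$. Now (9) follows from $(2+\gamma)^k-(2-\gamma)^k\le2\gamma k3^{k-1}$ and $\gamma\le\alpha/3$.

#### A.2.4 The Term $\min\{\alpha,\sqrt{tv}\}$

Assume $t\le v$, since otherwise this term is at most $t$. Let $\chi=1$ and $x=c\min\{1,\sqrt{tv}/\alpha\}$. Let $A=0$ with probability $1/16$, and let $A$ be uniform on $\{\pm x\}$ otherwise. By (8), the class contains a pair of zero error.

Here $M_1=0$, $|M_k|\le x^k$ and $\Lambda x^2\le c^2t/(4v)$. Since $t^2/v^2=d/(\alpha m)$, (9) gives

$$\frac mdH_1^2\le C\,\frac{\alpha m}d\,(\Lambda x^2)^2\le Cc^4.$$

Take $\sigma=\gamma x\le cv$, so that $n\sigma^2/m\le c^2$. For small $c$, Lemma 2 applies, and $\sigma\ge\frac c4\min\{\alpha,\sqrt{tv}\}$.

#### A.2.5 The Misspecification Term

Assume $0<\tau\le\bar v$, since otherwise $\sqrt{\tau\bar v}\le\tau$. Set

$$K=\lceil\log_4m\rceil+5,\qquad\theta=\frac{\bar v}{2\alpha K},\qquad x=\frac18\sqrt{\tau/\bar v}.$$

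By Lagrange interpolation, every polynomial $F$ of degree below $K$ satisfies $F(x^2)=\sum_{i=1}^K\omega_iF(i^2)$, where

$$\omega_i=\prod_{l\ne i}\frac{l^2-x^2}{l^2-i^2},\qquad|\omega_i|\le\prod_{l\ne i}\frac{l^2}{|l^2-i^2|}=\frac{2(K!)^2}{(K-i)!\,(K+i)!}\le2.$$

Give $A$ an independent uniform sign, and draw $(|A|,\chi)$ as follows:

- $(x\theta,\,1)$ with probability $7/8$;
- $(i\theta,\,-\operatorname{sgn}\omega_i)$ with probability $\frac78x^2|\omega_i|/i^2$, for $i=1,\dots,K$;
- $(0,1)$ with the remaining probability, which is at least $1/8-4x^2\ge1/16$.

The odd moments $M_k$ vanish by symmetry. For $1\le k\le K$,

$$M_{2k}=\tfrac78\,\theta^{2k}x^2\Big(x^{2(k-1)}-\sum_i\omega_i\,i^{2(k-1)}\Big)=0.$$

Also $|A|\le K\theta\le1/2$ and $3\Lambda(K\theta)^2\le1/2$. Hence (9) gives $H_1^2\le4^{-K}\le2^{-10}/m$. The value $\sigma=\gamma x\theta$ satisfies

$$\frac{\sqrt{\tau\bar v}}{64K}\le\sigma\le\frac v{48K},$$

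so Lemma 2 applies.

By (8), the true pair has expected error at most $(\alpha/4)\cdot2x^2\theta K=\tau/256$. Its error therefore exceeds $\tau$ with probability at most $1/256$. Discarding that event lowers $\mathbb E\min\{\mathrm{Err},\sigma/2\}$ by at most $\sigma/512$. So some admissible $\eta$ gives the learner expected error at least $\sigma/128$. This proves (a).

#### A.2.6 Learners That Never Reject

Take $u\equiv1$ and $\chi=1$, and let $A_j$ be uniform on $\{\pm x\}$ with $x=c\bar v/\alpha$. Then $(g_u,\mathrm{id})$ has zero error. If $\hat g\equiv1$, the residual $r_j$ equals $-bA_j/4$ plus a function of the output.

By (7), negating $A_j$ changes the data law by $H^2\le5\Lambda x^2\le2c^2$. For small $c$, the two-point argument of Lemma 2 gives $\mathbb E|r_j|\ge bx/8$. Summing over $j$ gives $\mathbb E\,\mathrm{Err}\ge c\bar v/32$, which proves (b). ∎

### A.3 Proof of Theorem 3

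**Part (a).** Use Section A.2.4 with $d=1$, and take $m$ so large that $t\le v$ and $\sqrt{tv}\ge\alpha$. For a one-to-one recalibrator, SR-ECE equals $\mathrm{Err}$.

**Part (b), upper bound.** Bin each pair by the value of its recalibrator, using $m=\lceil1/\varepsilon\rceil$ equal intervals. Theorem 1 gives $\mathbb E\,\mathrm{Err}_m(\hat p)\le\varepsilon/2$ with the stated number of labels. Round each confidence to the midpoint of its interval. This moves it by at most $\varepsilon/2$, and the rounded pair has SR-ECE at most $\mathrm{Err}_m(\hat p)+\varepsilon/2$.

**Part (b), lower bound.** Take $m=\lfloor1/(200\varepsilon)\rfloor\ge d$, so that the scores are at least $100\varepsilon$ apart. If $\hat h$ stays within $33\varepsilon$ of $S$, then it determines $S$, and so $\text{SR-ECE}\ge\mathrm{Err}$.

Suppose that $128\varepsilon\le t/46$, and use the first class of Section A.2.2 with $\sigma=128\varepsilon$. Its recalibrators move scores by at most $32\varepsilon$, so every permitted learner has expected SR-ECE at least $2\varepsilon$. Hence $n\ge cd/\varepsilon^2$ is necessary.

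If $d>\alpha m$, this already dominates the second term up to a constant. Otherwise $t\le v$, and Section A.2.4 applies with the identity recalibrator. Since $\varepsilon$ is a sufficiently small multiple of $\alpha$, success requires $tv\le C\varepsilon^2$. That is, $n\ge c\sqrt{\alpha dm}/\varepsilon^2$. ∎

### A.4 Proof of Theorem 4

For logits $s$, the top-label confidence is $h_T(s)=1/\sum_k\exp(-(s_{\max}-s_k)/T)$. It is continuous and nonincreasing in $T$. For each level $y$, the sets $\{h_T>y\}$ therefore form a chain, and their intersections with the sets $\{g=1\}$ have VC dimension $O(V)$.

Write $gh_T=\int_0^1g\,\mathbf 1\{h_T>y\}\,dy$. Over a class of sets of VC dimension $O(V)$, the expected uniform deviation of empirical frequencies is at most $C\sqrt{V/n}$. Apply this at each level $y$ and to the functions $gY$, and then use the bounded differences inequality. With probability at least $1-\delta$, the empirical and true means of $g(h_T-Y)$ differ by at most $\varepsilon_n$ for all $(g,T)$.

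On this event $(g^*,T^*)$ is feasible. The smallest feasible temperature is attained, by continuity and because $\mathcal G$ has finitely many patterns on the sample. Thus $\hat T\le T^*$, and so $h_{\hat T}\ge h_{T^*}\ge\eta$. It follows that

$$\mathbb E[\hat g\,|h_{\hat T}-\eta|]=\mathbb E[\hat g\,(h_{\hat T}-Y)]\le2\varepsilon_n.$$

Dividing by the coverage gives the second inequality of the theorem. The first is Jensen's inequality. ∎

### A.5 Infinite Classes and Unknown Input Distributions

**Infinite classes.** Suppose that the selectors have VC dimension $V$ and the recalibrators have pseudo-dimension $k$. By Haussler (1995), the pairs have a $1/n$-net in $L_1(\mu)$ with log-size $O((V+k)\log(2n))$. Passing to the net increases $\tau$ by $O(1/n)$. Theorem 1 therefore holds with $d=O((V+k)\log(2n))$. If this exceeds $m$, add empty bins until $m=d$, which gives error $O(\tau+t)$.

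**Unknown $\mu$.** Suppose that $\mathcal P$ and its bins are fixed in advance. Theorem 1 then remains true if knowledge of $\mu$ is replaced by a pool of $N\ge Cnm/\alpha$ i.i.d. inputs, of which $n$ are labeled.

Let $P_N$ be the empirical law of the pool, including its hidden labels. We can simulate $n$ independent draws from $P_N$. After using $k$ distinct points, repeat a uniformly chosen one with probability $k/N$, and otherwise take the next labeled point. Run the algorithm with $P_N$ as the distribution.

Except with probability $2^de^{-\alpha N/12}\le e^{-n}$, every selector rejects at most $3\alpha/2$ of the pool. The proof in Section A.1 is valid for rejection rates up to $3/4$. It uses $\tau$ only as a bound on $\|r(p^*)\|_1$ over the partitions attached to $\mathcal P$.

Let $\Gamma$ be the largest $\ell_1$ distance between a residual vector under $P_N$ and its population value, over all pairs and all of these partitions. Each such distance has mean at most $\sqrt{m/N}$. Bounded differences and a union bound give $\mathbb E\Gamma\le C\sqrt{(m+d)/N}\le Ct$. The guarantee under $P_N$ thus transfers to the population with $\tau$ replaced by $\tau+\Gamma$. Since $\Phi$ is concave in $\tau$, inequality (1) shows that this changes the expected error bound by only a constant factor.
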